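# On a derivative-free sampling algorithm for infinite dimensional Bayesian inferences with cost polynomial in the mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many inverse problems the unknown is a function and the likelihood is a black box. Dimension independent samplers, such as the preconditioned Crank-Nicolson (pCN) method, tolerate mesh refinement, but their cost can be exponential in the information that the data carry. We show that this can be avoided for every log-concave likelihood. We construct an algorithm that samples the posterior to total variation error $\epsilon$, on average over the data, with a number of likelihood evaluations polynomial in $1/\epsilon$ and in the mutual information between the unknown and the data. The prior need not be Gaussian: all Besov priors with exponent $1\le p\le2$ are covered. No derivatives, smoothness constants, low rank structure or warm start are required. We also give an example in which every pCN proposal tuned from likelihood values is exponentially more expensive.

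## 1 Introduction

Bayesian inference for an unknown function calls for samplers whose cost does not grow as the discretization is refined. The pCN algorithm [8] has this property [14], and it extends to non-Gaussian priors [7]. However, its step size must shrink as the data become more accurate, and the chain then moves slowly.

Hu, Yao and Li [15] address this difficulty for black-box models by adapting the pCN proposal on the leading Karhunen-Loève modes of the prior. Their premise is that the data say only a limited amount about the unknown, and that a sampler should exploit this using likelihood values alone. Later derivative-free methods share the premise [9, 11, 28, 30]. It leads to a basic question: is the number of likelihood evaluations needed for a posterior sample controlled by how much the data say?

The natural measure of this amount is the mutual information $I(u;y)$ between the unknown $u$ and the data $y$. The existing guarantees are not polynomial in it. Importance sampling needs a sample size exponential in the information gain [1, 5]. For convex negative log-likelihoods, the dimension-free bounds of [2, 13] are polynomial in a smoothness or Lipschitz constant. For a single observation with noise level $\sigma$ these constants are powers of $1/\sigma$, whereas $I(u;y)$ is of order $\log(1/\sigma)$. General log-concave samplers [16, 18] need no smoothness, but their cost is polynomial in the dimension of the discretization.

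In this work we answer the question for log-concave likelihoods. A number of evaluations polynomial in $I(u;y)$ suffices, for a class of priors that includes the Gaussian priors and the edge-preserving Besov priors of [19]. To our knowledge no such bound has been published, even for Gaussian priors. The proof has three main steps.

1. Fixing a sparse random set of coefficients gives the prior a Gaussian component, and barely changes the inference problem.
2. The Gaussian component is replaced by a random ball of polynomial dimension. Averaging over the ball turns any log-concave likelihood into a well-behaved one that we can compute.
3. This replacement changes the prior. Because the likelihood is a probability density in $y$, the change can be undone by a rejection step of polynomial cost.

Several ingredients are borrowed. Combinations of prior draws are used in elliptical slice sampling [23], and random embeddings are used in optimization [29]. Klartag and Regev [17] showed by hypercontractivity that random subspaces represent small sets well. Our Markov chain is the proximal sampler [6, 21], implemented by rejection as in [13]. Our level search follows [3, 27].

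Methods that use derivatives of the likelihood to locate the informed directions [10, 26] form a separate line of work. Our algorithm never locates those directions.

Section 2 gives the setting, the algorithm and the main theorem. Section 3 contains two examples, and Section 4 discusses limitations. The main theorem is proved in the Appendix.

## 2 The random section algorithm

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.1 Bayesian inferences in function spaces

Let $X$ be a separable Hilbert space with orthonormal basis $\{e_j\}$, and let $\alpha_1\ge\alpha_2\ge\dots>0$ be summable. The prior $\mu_0$ is the law of
$$u=\sum_j\sqrt{\alpha_j}\,x_je_j .$$

**Assumption A.** The $x_j$ are independent, with mean zero, variance one and densities $e^{-V_j}$. Each $V_j:\mathbb R\to\mathbb R$ is convex, and for some $L\ge1$,
$$V_j(x+1)+V_j(x-1)-2V_j(x)\le L\qquad\text{for all }x,j. \tag{2.1}$$

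Densities proportional to $\exp(-|x/b|^p)$ with $1\le p\le2$ satisfy (2.1) with an absolute constant $L$. Thus Gaussian priors and these Besov priors are included.

**Assumption B.** For every $u\in X$, the function $y\mapsto\exp(-\Phi^y(u))$ is a probability density with respect to a fixed $\sigma$-finite measure. It is jointly measurable, and each $\Phi^y:X\to\mathbb R$ is continuous and convex.

The posterior $\mu^y$ is given by
$$f^y(u):=\frac{d\mu^y}{d\mu_0}(u)=\frac{\exp(-\Phi^y(u))}{Z(y)} .$$
We write $\mathbb E_y$ for expectation under the marginal density $Z(y)$ of the data, so that $I(u;y)=\mathbb E_y\int\log f^y\,d\mu^y$. Assumption B gives
$$\mathbb E_y f^y(u)=1\qquad\text{for every }u\in X. \tag{2.2}$$
It will be important that (2.2) also holds at points that are atypical for the prior.

An algorithm knows the prior and may draw from distributions built from it. It sees the model and the data only through exact values of $\Phi^y$, up to an unknown additive constant. Its cost is the number of values requested. We often omit the superscript $y$.

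### 2.2 Priors with a Gaussian component

Let $\gamma$ be a centred nondegenerate Gaussian measure on $X$, with Cameron-Martin norm $|\cdot|_E$. Take Karhunen-Loève coordinates, scaled so that they are standard normal under $\gamma$. We call a prior **$\kappa$-smoothed**, with $\kappa\ge1$, if it equals $\pi*\gamma$, where the finite dimensional marginals of $\pi$ in these coordinates are log-concave and satisfy the Poincaré inequality
$$\operatorname{Var}_\pi g\le\kappa\int|\nabla g|^2d\pi .$$
The coordinates need not be independent under $\pi$.

A Laplace density has a kink, so it has no Gaussian component. The next proposition removes this obstacle.

**Proposition 1.** *Suppose Assumption A holds, and let $0<\delta\le1/2$. There is a random record $R$, consisting of a set of indices and the values of the corresponding $x_j$, which is conditionally independent of $y$ given $u$ and has the following properties. Its joint law with $u$ depends only on $\mu_0$ and $\delta$.*

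*(a) Given $R$, the remaining part of $u$ has a $\kappa$-smoothed law on the closed span of the remaining $e_j$, with $\kappa=48L^2/\delta^2$.*

*(b) $I(R;y)\le\delta I(u;y)$ and $I(u;y\mid R)\le I(u;y)$.*

*Proof.* Fix $j$ and write $V=V_j$. Put $a=\delta/L$, and let $V_1(x)$ be the average of $V$ over $[x-a,x+a]$. The function $D(t)=V(x+t)+V(x-t)-2V(x)$ is convex and nonnegative, with $D(0)=0$ and $D(1)\le L$. Hence $D(t)\le Lt$ on $[0,1]$ and $D'(a)\le2L$. It follows that
$$0\le V_1-V\le\delta/4,\qquad 0\le V_1''\le M:=L^2/\delta .$$

Let $s^2=\delta/(2M)$. The Legendre transform $V_1^*$ is $M^{-1}$-strongly convex. Therefore $V_1^*(t)-s^2t^2/2$ is the Legendre transform of a finite convex function $V_2$ with $V_2''\le M/(1-s^2M)$, and
$$V_1(x)=\min_w\Big\{V_2(w)+\frac{(x-w)^2}{2s^2}\Big\}.$$
The second derivative in $w$ of the expression in braces lies between $s^{-2}$ and $s^{-2}/(1-\delta/2)$. So the convolution $q=e^{-V_2}*N(0,s^2)$ lies between $\sqrt{1-\delta/2}\,e^{-V_1}$ and $e^{-V_1}$. This gives
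$$(1-\delta)e^{-V}\le q\le e^{-V}. \tag{2.3}$$

Given $u$, record each $(j,x_j)$ independently with probability $1-q(x_j)e^{V(x_j)}\le\delta$. Given $R$, the other coefficients are independent, with densities proportional to $q$. Each is the sum of an $N(0,s^2)$ variable and an independent log-concave variable, whose second moment is at most $2$ by (2.3). A log-concave law on $\mathbb R$ has Poincaré constant at most twelve times its variance [4], and Poincaré inequalities tensorize. This proves (a), with $\kappa=24/s^2$.

For (b), let $T$ contain each index with probability $\delta$, independently of everything else. Then $R$ can be generated from $(T,x_T)$. By the chain rule and the independence of the coefficients,
$$I(R;y)\le\mathbb E_T\sum_{j\in T}I(x_j;y\mid x_i,\ i\in T,\ i<j)\le\delta\sum_jI(x_j;y\mid x_i,\ i<j)=\delta I(u;y).$$
Finally, $I(u;y\mid R)=I(u;y)-I(R;y)$. ∎

### 2.3 The algorithm

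Let $\mu_0=\pi*\gamma$ be $\kappa$-smoothed. Let $F:X\to(0,1]$ be continuous and log-concave. Later $F$ will be a rescaled and truncated likelihood.

The pCN proposal combines two Gaussian vectors with coefficients on the unit circle. We use $N\ge16$ vectors instead. A *frame* $\xi=(\xi_1,\dots,\xi_N)$ consists of independent draws from $\gamma$, and we write $c\cdot\xi=\sum_ic_i\xi_i$. Let $v$ and $\omega$ be the uniform probability measures on the unit ball $\mathbb B\subset\mathbb R^N$ and on its boundary. Define
$$S(w,\xi)=\int F(w+b\cdot\xi)\,\omega(db),\qquad A(w,\xi)=\int F(w+c\cdot\xi)\,v(dc).$$

If $w\sim\pi$ and $|b|=1$, then $w+b\cdot\xi\sim\mu_0$. So $S$ is the average relevant to the posterior, but the sphere is not convex. The average $A$ is a log-concave integral in $N$ variables and can be computed.

Let $\zeta\sim\gamma$, and put $\bar S(w)=\mathbb EF(w+\zeta)$. We compare $A$ with the function
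$$Q(w)=\int_{1-N^{-1/2}}^1\Big(\mathbb E\big[F(w+r\zeta)^{1/r}\big]\Big)^{r}Nr^{N-1}dr,\qquad \Psi=-\log Q .$$
From now on, Lipschitz constants refer to shifts measured in $|\cdot|_E$.

**Proposition 2.** *(a) $\Psi$ is positive, continuous and convex, and $\sqrt\Psi$ is $1$-Lipschitz.*

*(b) $Q\ge\bar S^2/2$.*

*(c) For every $w\in X$,*
$$\mathbb E_\xi|S-\bar S|\le CN^{-1/8}\bar S+Ce^{-N^{1/4}},\qquad \mathbb E_\xi|A-Q|\le CN^{-1/8}Q+Ce^{-N^{1/4}} .$$

*Proof.* Write $J(w,r)=(\mathbb E[F(w+r\zeta)^{1/r}])^r$ and $a(w,r)=\mathbb EF(w+r\zeta)$. In the integral defining $Q$ we have $r\ge3/4$, and the omitted range of $r$ has weight at most $e^{-\sqrt N}$. Jensen's inequality and $F\le1$ give
$$a\le J\le a^r. \tag{2.4}$$

(a) We have $0<Q<1$, and $Q$ is continuous by bounded convergence. The function $(x,t,z)\mapsto t\log F((x+z)/t)$ is concave for $t>0$. By Prékopa's theorem [25],
$$\Theta(x,t)=\log\mathbb E\big[F((x+\zeta)/t)^t\big]$$
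is concave. Here we apply the theorem to finite dimensional projections of $\zeta$ and pass to the limit. The perspective $r\,\Theta(w/r,1/r)=\log J(w,r)$ is then concave in $(w,r)$. A second application of Prékopa's theorem shows that $Q$ is log-concave.

Let $g=J^{1/r}$. The density $F(w+r\zeta)^{1/r}/g$ is at most $1/g$. By the entropy inequality, any standard normal linear functional of $\zeta$ has mean at most $\sqrt{2\log(1/g)}$ under this density. The Cameron-Martin formula therefore bounds the derivative of $g$ in a unit direction by $r^{-1}g\sqrt{2\log(1/g)}$. Hence $|\partial J|\le2J\sqrt{\log(1/J)}$. Since $x\sqrt{\log(1/x)}$ is concave on $[0,1]$ and vanishes at $0$, we get $|\partial Q|\le2Q\sqrt\Psi$. This says that $|\partial\sqrt\Psi|\le1$.

(b) Let $\zeta_1,\zeta_2\sim\gamma$ have correlation $2r^2-1\ge0$. Their midpoint has the law of $r\zeta$. Put $F_i=F(w+\zeta_i)$. Log-concavity gives
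$$a(w,r)\ge\mathbb E\sqrt{F_1F_2}\ge\mathbb EF_1F_2\ge\bar S(w)^2,$$
where the last step uses that $\zeta_1,\zeta_2$ are conditionally i.i.d. given a common Gaussian part. Now use (2.4).

(c) Put $k=N^{1/4}$. For measurable $G:X\to[0,1]$, let $g=\int G\,d\gamma$ and $U=\int G(b\cdot\xi)\,\omega(db)$. If $g<e^{-k}$, then $\mathbb E|U-g|\le2e^{-k}$.

Otherwise, note that $b\cdot\xi$ and $b'\cdot\xi$ have correlation $\rho=b\cdot b'$. Hypercontractivity [24] gives
$$\mathbb E\,G(b\cdot\xi)G(b'\cdot\xi)\le\|G\|_{L^{1+|\rho|}(\gamma)}^2\le g^{2/(1+|\rho|)}\le g^2e^{2k|\rho|}.$$
For independent uniform $b,b'$ we have $\mathbb E\rho^2=1/N$ and $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2N)}$. By Cauchy-Schwarz,
$$\operatorname{Var}U\le g^2\,\mathbb E\big[2k|\rho|e^{2k|\rho|}\big]\le Cg^2N^{-1/4}.$$

Taking $G(z)=F(w+z)$ proves the first estimate. Taking $G(z)=\int_0^1F(w+rz)Nr^{N-1}dr$ proves the second with $\bar A=\mathbb E_\xi A$ in place of $Q$. Finally, (2.4) gives
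$$\bar A-e^{-\sqrt N}\le Q\le e^{N^{-1/4}}(\bar A+e^{-k}).\qquad∎$$

Thus $\Psi$ is regular however rough $F$ is, and one random section estimates it. The algorithm first samples $w$ from
$$\nu(dw)\propto Q(w)\,\pi(dw).$$
It then samples a point of the ball, and moves it to the sphere by a rejection step.

Let $\pi_z$ be the conditional law of $w\sim\pi$ given $w+\sqrt\tau\zeta=z$. Let $\hat A(w)$ be a numerical estimate of $A(w,\xi)$ for a fresh frame. The subroutines in $\mathbb R^N$ and the parameters $\delta,\ell_0,N,n,\tau$ are specified in the Appendix.

> **Algorithm 1: the random section algorithm**
>
> 1. Under Assumption A, draw $R$ from its prior law, fix the recorded coefficients, and let $\pi*\gamma$ be the conditional prior of the rest.
> 2. Draw $w\sim\pi$ and a frame. Run the level search on $c\mapsto\Phi(w+c\cdot\xi)$ to obtain a level $\ell$. Put $F=\min\{1,e^{\ell-\ell_0-\Phi}\}$.
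> 3. Repeat the following round at most $\lceil\epsilon^{-2}\rceil$ times.
>    - (a) Draw $w\sim\pi$ and update it $n$ times as follows. Put $z=w+\sqrt\tau\zeta$ with a fresh $\zeta\sim\gamma$, and draw $w^0\sim\pi_z$. Draw proposals $w'\sim\pi_z$, accepting each with probability $\min\{1,e^{-2}\hat A(w')/\hat A(w^0)\}$. Replace $w$ by the first accepted proposal.
>    - (b) Draw a frame and put $\varphi(c)=-\log F(w+c\cdot\xi)$. Draw $c_1,c_2,c$ independently from the density proportional to $e^{-\varphi}$ on $\mathbb B$. Put $a=(c_1+c_2)/2$, and write $c=a+t(b-a)$ with $|b|=1$ and $t\in(0,1]$.
>    - (c) If $|a|\le0.9$, $\varphi(a)\le N$ and $t\ge1-1/N$, return $w+b\cdot\xi$ with probability $\dfrac{e^{\varphi(c)-\varphi(b)-1}}{10(1-a\cdot b)}$.

The recorded coefficients are added to the output. Every loop is stopped at the budget given in the Appendix, and a round that exceeds its budget fails. If no round succeeds, the algorithm returns a prior draw.

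### 2.4 Complexity analysis

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $H\ge1$ and $0<\epsilon\le1/2$. Suppose that Assumption B holds and that $I(u;y)\le H$.*

*(i) If the prior is $\kappa$-smoothed, Algorithm 1 can be run with at most $(\kappa H/\epsilon)^C$ likelihood evaluations.*

*(ii) If the prior satisfies Assumption A, it can be run with at most $(LH/\epsilon)^C$ likelihood evaluations.*

*In both cases the parameters depend only on $H$, $\epsilon$ and $\kappa$ or $L$, and the law $\hat\mu^y$ of the output satisfies*
$$\mathbb E_y\|\hat\mu^y-\mu^y\|_{TV}\le\epsilon .$$

The proof is given in the Appendix. The dimension, the sequence $\alpha_j$, the number of observations and the noise level affect the bound only through $H$. Under Assumption A, each draw involving the prior is a product of one dimensional draws.

Convexity of $\Phi$ cannot be dropped. Let $U$ be a function of $x_1$ that is uniform on $[0,1]$, and observe $U$ plus noise, modulo one. Let the noise density be constant on an interval of length $e^{-H}$ carrying half of its mass, and constant elsewhere. Then $I(u;y)\le H$, but finding the corresponding interval of values of $U$ takes order $e^H$ evaluations.

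## 3 Examples

### 3.1 One accurate observation

Take a Gaussian prior and observe
$$y=\langle a,u\rangle/\sigma+\text{a standard normal error},$$
where $\|a\|\le1$ and $a$ is hidden in the black box. Then $I(u;y)\le\frac12\log(1+\alpha_1/\sigma^2)$. At fixed accuracy, Algorithm 1 costs a power of $\log(1/\sigma)$.

We compare it with the proposals
$$x'=(\mathrm{Id}-G)^{1/2}x+G^{1/2}\chi,\qquad 0\le G\le\mathrm{Id}, \tag{3.1}$$
written in the coordinates $x_j$, where $\chi$ is white noise. They are accepted with probability $\min\{1,e^{\Phi(x)-\Phi(x')}\}$. The proposals of [15] have diagonal $G$. We allow any self-adjoint $G$.

**Proposition 4.** *Suppose a randomized procedure evaluates $\Phi$ at most $q$ times and then selects $G$. Put $m=2q+2$. For some $a$ with $\|a\|\le1$, with probability at least $1/3$, the chain (3.1) has spectral gap at most $5(\sigma^2/\alpha_m)^{1/3}$.*

*Proof.* Write $\langle a,u\rangle/\sigma=\theta\cdot x$. Take $\theta$ uniform on the sphere of radius $B=\sqrt{\alpha_m}/\sigma$ in $\mathbb R^m$, which ensures $\|a\|\le1$. Then $y\sim N(0,1+B^2)$ is independent of $\theta$. We may reveal $y$ to the procedure, together with $\theta\cdot x$ at each query.

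Compress $G$ to $\mathbb R^m$. Let $e$ be an eigenvector for the smallest eigenvalue, and let $\lambda$ be the second smallest eigenvalue. Orthonormalize the projected queries followed by $e$, padding to $m/2$ vectors if necessary. By rotation invariance, the coordinates of $\theta$ along these adaptively chosen vectors have the law of its first $m/2$ coordinates. So, given $y$, we have $\operatorname{dist}(\theta,\mathbb Re)^2\ge B^2/2$ with probability at least $1/2$. With probability at least $1/3$, therefore,
$$\theta\cdot G\theta\ge\lambda B^2/2\qquad\text{and}\qquad y^2\le1+B^2 .$$
On this event the posterior mean of $x$ has norm at most $1$, the posterior covariance is at most $\mathrm{Id}$, and $\int|\theta\cdot x-y|\,d\mu\le2$.

Choose a unit vector $\psi\perp\theta$ in the span of the two lowest eigenvectors. Under the posterior, $\psi\cdot x$ is standard normal. Its Dirichlet form is at most
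$$\tfrac12\Big(2\big|(\mathrm{Id}-(\mathrm{Id}-G)^{1/2})\psi\big|^2+\psi\cdot G\psi\Big)\le\tfrac32\lambda .$$
So the gap is at most $3\lambda/2$.

Given $x$, the variable $\theta\cdot x'$ is Gaussian with variance $s^2=\theta\cdot G\theta$. The acceptance probability is thus at most $(2|\theta\cdot x-y|+\sqrt{2\pi})/(\sqrt{2\pi}s)$, which has mean at most $3/s$. Testing with the indicator of $\{\psi\cdot x>0\}$ shows that the gap is at most $6/s$.

The cube of the gap is therefore at most $(3\lambda/2)(36/s^2)\le108/B^2$. Averaging over $\theta$ gives the required $a$. ∎

If $\alpha_j\asymp j^{-2r}$, then either the tuning cost or the relaxation time is at least of order $\sigma^{-2/(2r+3)}$. This is exponential in the mutual information.

The same rotation argument shows that some power of $H$ is needed in Theorem 3. Observe $x_1,\dots,x_m$ with independent $N(0,1/100)$ errors, so that $I(u;y)=\frac m2\log101$. With fewer than $m/2$ evaluations, the first $m$ coordinates of any output are at squared distance at least $m/3$ from $y$, with probability tending to one. For a posterior draw this squared distance is about $m/100$.

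### 3.2 Estimating an initial temperature

Let $u\in L^2(0,1)$ be the initial condition of the heat equation with zero boundary values. Give it a Besov prior with Laplace wavelet coefficients and covariance $\mathcal C_0$. Let $\mathcal Gu\in\mathbb R^M$ be the temperatures at $M$ arbitrary points at time $T>0$. Each sensor adds an independent $N(0,\sigma^2)$ error, and reports either the result or only whether it exceeds a threshold. Assumption B holds in both cases.

Expanding in the sine basis shows that the $j$th singular value of $\mathcal G$ is $O(\sqrt Me^{-\pi^2Tj^2})$. By data processing and the Gaussian maximum entropy bound,
$$I(u;y)\le\tfrac12\log\det(\mathrm{Id}+\sigma^{-2}\mathcal G\mathcal C_0\mathcal G^*)=O\big(\log^{3/2}(2+M/\sigma^2)\big),$$
with constants depending on $T$ and $\alpha_1$. At fixed accuracy, this non-Gaussian posterior can thus be sampled with a number of evaluations polylogarithmic in $M$ and $1/\sigma$, without access to $\mathcal G$.

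## 4 Conclusions

For log-concave likelihoods and a broad class of Gaussian and non-Gaussian priors, the black-box cost of a posterior sample is polynomial in the information supplied by the data. This gives a precise form to the premise behind adaptive function space samplers. Proposition 4 shows that tuning a pCN covariance cannot reach this cost.

The result has limitations. The exponent in Theorem 3 is very large, and we do not claim that Algorithm 1 is practical. The guarantee is an average over data generated by the model. If the law of the data has density at most $K$ relative to that of the model, the error bound becomes $K\epsilon$. Most nonlinear forward maps violate Assumption B. Finally, (2.1) excludes uniform priors, and we do not know whether the theorem holds for them.

## Appendix A. Proof of Theorem 3

It suffices to prove the error bound $C\epsilon$ for $\epsilon$ below an absolute constant, and then rescale $\epsilon$. We use the following known results.

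- **(K1)** A Poincaré inequality with constant $\kappa$ implies $\mathbb P(|g-\operatorname{med}g|>t)\le Ce^{-t/(C\sqrt\kappa)}$ for $1$-Lipschitz $g$ [20].
- **(K2)** If a log-concave measure on $\mathbb R^m$ satisfies $\mathbb E|g-\operatorname{med}g|\le K$ for all $1$-Lipschitz $g$, then its Poincaré constant is at most $CK^2$ [22].
- **(K3)** Under a $\tau^{-1}$-strongly log-concave measure, a $\Lambda$-Lipschitz $g$ satisfies $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2\tau\Lambda^2/2}$ for all real $\lambda$ [20].
- **(K4)** Let a convex body in $\mathbb R^m$ lie between known concentric balls of radii $r_1<r_2$. With $\operatorname{poly}(m,\log(r_2/r_1),1/\eta)$ membership queries, one can sample its uniform law to total variation error $\eta$, and estimate its volume to relative error $\eta$ with probability $1-\eta$ [12, 16].

We apply (K1) to $\pi$ and (K3) to $\pi_z$, always for continuous functions on $X$. Both extend from finite dimensions by weak convergence and truncation. For (K3), note that the law of the first $m$ coordinates of $w$, given those of $z$, is $\tau^{-1}$-strongly log-concave. By martingale convergence it tends weakly to $\pi_z$ for almost every $z$.

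### A.1 The finite dimensional subroutines

**Lemma 5.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be convex, $k\ge1$ and $0<\eta\le1/2$. Put*
$$m=\lceil3(k+\log(1/\eta))\rceil,\qquad\theta=(\eta/m)^m,\qquad r=\eta\theta/(2mN).$$
*Each of the following takes $\operatorname{poly}(N,k,1/\eta)$ evaluations of $\varphi$.*

*(a) (Level search.) With probability $1-C\eta$, find a level $\ell$ with $v(\varphi<\ell)\le e^{-k}$ and $v(\varphi\le\ell)\ge\theta$, together with a ball of radius $r$ inside $\mathbb B\cap\{\varphi\le\ell\}$.*

*(b) If $\varphi\ge0$ and $A=\int e^{-\varphi}dv\ge e^{-k}$, estimate $\log A$ to within $C\eta$ with probability $1-C\eta$, and sample $e^{-\varphi}v/A$ to total variation error $C\eta$.*

*Proof.* (a) Start with $D_0=\mathbb B$. Given $D_i$, draw two independent uniform points of $D_i$. Let $\ell_{i+1}$ be the larger of their two values, let $a_{i+1}$ be the other point, and put $D_{i+1}=\mathbb B\cap\{\varphi\le\ell_{i+1}\}$. Return $\ell_m$ and the ball of radius $r$ about $a_m$. First suppose that the draws are exact.

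Let $p_i=v(\varphi<\ell_i)$, with $p_0=1$. If $p_i>0$, convexity gives $v(D_i)=p_i$. A third uniform point of $D_i$ has value below $\ell_{i+1}$ with probability at most $2/3$. Hence $\mathbb Ep_m\le(2/3)^m$, and $\mathbb P(p_m>e^{-k})\le\eta$.

The ratio $v(D_{i+1})/v(D_i)$ stochastically dominates a uniform variable on $[0,1]$. So all the ratios are at least $\eta/m$, and all $v(D_i)\ge\theta$, except with probability $\eta$.

A convex subset of $\mathbb B$ has surface area at most that of $\mathbb B$. Its points within distance $r$ of its boundary therefore have $v$-measure at most $Nr$. Conditioning on each of the two draws in turn, we see that $a_{i+1}$ is within $r$ of $\partial D_{i+1}$ with probability at most $2Nr/v(D_i)$. This is at most $\eta/m$ when $v(D_i)\ge\theta$.

Thus each round supplies the inner ball that (K4) needs in the next round. Using (K4) with error $\eta/m$ proves (a).

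(b) We have $v(\varphi<k+1)>e^{-k-1}$. So (a), run with $k+1$, finds a ball on which $\varphi\le k+1$. Put $T=k+1+\log(1/\eta)$ and $M=\lceil T^2/\eta\rceil$, and consider the convex body
$$\{(c,x)\in\mathbb B\times\mathbb R^M:\ |x|\le1-\varphi(c)/M\}.$$
It contains a known ball of the same radius, and lies in the concentric ball of radius $3$. The volume of its fibre over $c$ is a known constant times $(1-\varphi(c)/M)_+^M$. This function is at most $e^{-\varphi}$, and it is at least $e^{-\varphi-\eta}$ where $\varphi\le T$. The set $\{\varphi>T\}$ contributes at most $\eta A$ to $A$. Now apply (K4). ∎

### A.2 The Markov chain

In this subsection and the next, $\mu_0=\pi*\gamma$ is $\kappa$-smoothed, and $F$ is a fixed function as in Section 2.3 with
$$\int F\,d\mu_0\ge e^{-h},\qquad h\ge1. \tag{A.1}$$
For large absolute constants $C_1$ and then $C_2$, set
$$\eta=\epsilon^2,\quad k=C_1\kappa\big(h+\log(1/\eta)\big)^2,\quad\tau=\frac1{32k^2},\quad n=\lceil C_1\kappa k^5\rceil,\quad N=\big\lceil(k/\eta)^{C_2}\big\rceil. \tag{A.2}$$

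Proposition 2(b) gives $\int Q\,d\pi\ge e^{-2h}/2$, and hence $\pi(Q\ge e^{-2h}/4)\ge e^{-2h}/4$. By (K1), the median of $\sqrt\Psi$ is at most $C\sqrt\kappa\,h$. A second use of (K1) gives
$$\pi(\Psi>k)\le\eta. \tag{A.3}$$
Proposition 2(c) and the choice of $N$ give
$$\mathbb E_\xi|A(w,\xi)/Q(w)-1|\le(\eta/k^7)^2\qquad\text{whenever }\Psi(w)\le4k. \tag{A.4}$$

**Lemma 6.** *Step 3(a) can be run with $\operatorname{poly}(\kappa,h,1/\epsilon)$ evaluations so that its output is within $C\eta$ of $\nu$ in total variation.*

*Proof.* Let $\Lambda=4\sqrt k$ and
$$\tilde\Psi(w)=\inf_{x\in E}\{\Psi(w+x)+\Lambda|x|_E\}.$$
The function $\min\{\Psi,4k\}$ is $\Lambda$-Lipschitz, so $\min\{\Psi,4k\}\le\tilde\Psi\le\Psi$. The function $\tilde\Psi$ is convex and $\Lambda$-Lipschitz. It is locally bounded, and hence continuous.

Let $\tilde\nu\propto e^{-\tilde\Psi}\pi$. Its normalizing constant lies in $[e^{-k},1]$. Thus $\tilde\nu\le e^k\pi$, and $\tilde\nu$ is within $e^{-3k}$ of $\nu$. The finite dimensional marginals of $\tilde\nu$ are log-concave by Prékopa's theorem. By (K1) and $\tilde\nu\le e^k\pi$, they satisfy the hypothesis of (K2) with $K=C\sqrt\kappa\,k$. So their Poincaré constants are at most $P=C\kappa k^2$.

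*The ideal chain.* Let $w\sim\tilde\nu$ and $z=w+\sqrt\tau\zeta$, and consider the Gibbs sampler $w\to z\to w$. Let $\psi$ be a bounded function of finitely many coordinates of $z$, and put $g(w)=\mathbb E[\psi\mid w]$. Gaussian integration by parts gives $|\nabla g|^2\le\tau^{-1}\operatorname{Var}(\psi\mid w)$. Therefore
$$\operatorname{Var}g\le\frac P\tau\big(\operatorname{Var}\psi-\operatorname{Var}g\big).$$
Such $\psi$ are dense in $L^2$. So the Gibbs operator has norm at most $(1+\tau/P)^{-1}$ on mean-zero functions.

By (A.3), at the price of an error $\eta$ we may condition the initial draw on $\Psi\le k$. Its law is then at most $2e^k\tilde\nu$, and this bound persists at all later times. After $n$ steps the law is within $2e^k(1+\tau/P)^{-n}\le e^{-k}$ of $\tilde\nu$. Also $\tilde\nu(\tilde\Psi>3k)\le e^{-2k}$. So the chain stays in $\{\tilde\Psi\le3k\}$, except with probability $2ne^{-k}$.

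*Rejection sampling.* The ideal update draws from $\tilde\nu_z\propto e^{-\tilde\Psi}\pi_z$. Let $D$ be the set on which $\tilde\Psi$ is within $1$ of its mean under $\pi_z$. Since $\tau\Lambda^2=1/(2k)$, (K3) gives $\pi_z(D^c)\le2e^{-k}$. Together with the Cauchy-Schwarz and Jensen inequalities, it also gives $\tilde\nu_z(D^c)\le Ce^{-k/2}$.

Allow $\lceil60k\rceil$ proposals per update, and suppose for now that $\hat A=e^{-\tilde\Psi}$. If $w^0$ and all the proposals lie in $D$, the acceptance probabilities lie in $[e^{-4},1]$ and are proportional to $e^{-\tilde\Psi(w')}$. Some proposal is then accepted, except with probability $e^{-k}$, and it has law $\tilde\nu_z(\cdot\mid D)$.

We can therefore couple this chain with the ideal one so that, except with probability $Cne^{-k/2}\le C\eta$, the two agree and every queried point has $\tilde\Psi\le3k+2<4k$. At such points $\tilde\Psi=\Psi$.

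*Estimated values.* At most $Ck^7$ points are queried. At each, compute $\hat A$ by Lemma 5(b), with parameters $4k+1$ and $\eta/k^7$. By (A.4), if $\Psi(w)\le4k$, then $|\log\hat A(w)+\Psi(w)|\le C\eta/k^7$, except with probability $C\eta/k^7$. So the probability that the estimates alter any acceptance decision is at most $C\eta$. ∎

### A.3 From the ball to the sphere

Let $\mu_F\propto F\mu_0$. Let $\tilde\mu_0$ be the law of $w+c\cdot\xi$, where $w\sim\pi$, $c\sim v$ and the frame are independent. It does not depend on $F$.

**Lemma 7.** *Suppose that (A.1) holds and that*
$$\int F\,d\tilde\mu_0\le\frac2\epsilon\int F\,d\mu_0. \tag{A.5}$$
*Then Step 3 uses $\operatorname{poly}(\kappa,h,1/\epsilon)$ evaluations, and its output is within $C\epsilon$ of $\mu_F$.*

*Proof.* Fix $w$, $\xi$ and a point $a$ with $|a|\le0.9$ and $\varphi(a)\le N$. Since $\varphi$ is convex and nonnegative, $\varphi(c)\le\varphi(b)+1$ whenever $t\ge1-1/N$. So the number in Step 3(c) is a probability. In polar coordinates about $a$,
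$$v(dc)=Nt^{N-1}(1-a\cdot b)\,dt\,\omega(db).$$
For an exact draw of $c$, the probability of accepting a point in $db$ is therefore
$$\beta_N\frac{F(w+b\cdot\xi)}{A(w,\xi)}\,\omega(db),\qquad\beta_N=\frac{1-(1-1/N)^N}{10e}\ge\frac1{50}. \tag{A.6}$$
Suppose we replace $A$ by $Q(w)$ in (A.6), and integrate over $w\sim\nu$ and the frame. The resulting measure for $w+b\cdot\xi$ is exactly $p\mu_F$, where
$$p=\beta_N\int F\,d\mu_0\Big/\int Q\,d\pi .$$

We now bound the errors. Let $\Omega$ be the set of pairs $(w,\xi)$ with $\Psi(w)\le k$ and $|A/Q-1|\le\eta$.

On $\Omega$ we have $A\ge e^{-k-1}$, so Lemma 5(b) performs Step 3(b) with error $C\eta$. The exact draws have density at most $e^{k+1}$ with respect to $v$. Hence $c_1\cdot c_2\le1/2$ and $\varphi(c_1),\varphi(c_2)\le N$, except with probability $3e^{k+1-N/8}\le\eta$. These inequalities imply $|a|\le0.9$ and $\varphi(a)\le N$. Replacing $A$ by $Q$ on $\Omega$ causes a relative error of at most $C\eta$.

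For $w\sim\nu$, the set $\Omega^c$ has probability at most $2e^{2h-k}+\eta\le2\eta$, by (A.4). Its share of the measure $p\mu_F$ is $\mathbb E[S;\Omega^c]/\int F\,d\mu_0$, where now $w\sim\pi$. By Proposition 2(b,c) and (A.4),
$$\mathbb E[S;\Omega^c]\le\mathbb E|S-\bar S|+\sqrt{2e^{-k}}+\eta\,\mathbb E\bar S\le C\eta\int F\,d\mu_0 .$$

Together with Lemma 6, these bounds show that the sub-probability measure returned by one round differs from $p\mu_F$ by at most $C\eta(1+p)$ in variation norm.

By Proposition 2(c) and (A.5),
$$\int Q\,d\pi\le2\int F\,d\tilde\mu_0+Ce^{-N^{1/4}}\le\frac5\epsilon\int F\,d\mu_0 .$$
Thus $p\ge\epsilon/250$. Since $\eta=\epsilon^2$, each round succeeds with probability at least $\epsilon/C$, and its law given success is within $C\epsilon$ of $\mu_F$. All the rounds fail with probability at most $e^{-1/(C\epsilon)}\le C\epsilon$. ∎

### A.4 Completion of the proof

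*Part (i).* We show that, with probability $1-C\epsilon$, Step 2 produces a function $F$ that satisfies (A.1) and (A.5). Write $f=e^{\ell_*-\Phi}$, where the number $\ell_*$ is unknown.

Put $h_1=(H+1)/\epsilon$ and $\Delta(y)=\mu^y(f>e^{h_1})$. The negative part of $\log f$ has posterior mean at most $1/e$. So Markov's inequality gives $\mathbb E_y\Delta\le\epsilon$. Except with probability $2\epsilon$ we have $\Delta\le1/2$, and we assume this from now on.

The function $F_*=\min\{1,e^{-h_1}f\}$ then satisfies (A.1) with $h=h_1+1$. Let $k_1$ and $N_1$ be the corresponding parameters in (A.2), and use a frame of size $N_1$ in Step 2. By (A.3) and (A.4), the average of $F_*$ over the random ball is at least $e^{-k_1}/2$, except with probability $C\eta$. Since $F_*\le\min\{1,f\}$, the function $\varphi(c)=\Phi(w+c\cdot\xi)$ then satisfies
$$v(\varphi<\ell_*+k_1+2)\ge e^{-k_1}/4>e^{-k_1-2}.$$
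Run Lemma 5(a) with parameters $k_1+2$ and $\eta$. If it succeeds, then $\ell<\ell_*+k_1+2$.

For a lower bound on $\ell$, note that $(w,\xi)$ is independent of $y$. By (2.2) and Markov's inequality, $\int f(w+c\cdot\xi)\,v(dc)\le1/\epsilon$, except with probability $\epsilon$. Since $v(\varphi\le\ell)\ge\theta$, this implies $\theta e^{\ell_*-\ell}\le1/\epsilon$. Altogether,
$$|\ell-\ell_*|\le k_2:=k_1+2+\log\frac1{\theta\epsilon}.$$
The number $k_2$ is known, and it is polynomial in $\kappa H/\epsilon$.

Take $\ell_0=k_2+h_1$. Then $F=\min\{1,\lambda f\}$ with $e^{-2k_2-h_1}\le\lambda\le e^{-h_1}$. In particular, $F\le\lambda f$, with equality on $\{f\le e^{h_1}\}$. It follows that
$$\|\mu_F-\mu^y\|_{TV}\le\Delta,\qquad\int F\,d\mu_0\ge\lambda/2 .$$
So (A.1) holds with $h=2k_2+h_1+1$, and we run Step 3 with this value.

The resulting $N$ is deterministic, and hence so is $\tilde\mu_0$. By (2.2) again, $\int f\,d\tilde\mu_0\le1/\epsilon$, except with probability $\epsilon$. This gives (A.5). Lemma 7 and $\mathbb E_y\Delta\le\epsilon$ complete the proof of (i).

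*Part (ii).* Apply Proposition 1 with $\delta=\epsilon^2/H$. Given $R$, the prior is $\kappa$-smoothed with $\kappa=48L^2H^2/\epsilon^4$, and Assumption B still holds. By Proposition 1(b) and Markov's inequality, the mutual information of the conditional model is at most $H/\epsilon$, except on a set of records of probability $\epsilon$.

Run (i) with the bound $H/\epsilon$. Let $\hat\mu^{y,R}$ be the law of its output, and let $\mu^{y,R}$ be the law of $u$ given $y$ and $R$. Under the joint law of $(y,R)$,
$$\mathbb E\|\hat\mu^{y,R}-\mu^{y,R}\|_{TV}\le C\epsilon .$$
The posterior $\mu^y$ is the mixture of $\mu^{y,R}$ over the law of $R$ given $y$. The algorithm instead draws $R$ from its prior law. By Pinsker's inequality, this adds an expected error of at most $\sqrt{I(R;y)/2}\le\epsilon$. The total cost is polynomial in $LH/\epsilon$. ∎
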